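\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{^{\top}}
\newcommand{\Phx}{\Phi_{\mathrm{x}}}
\newcommand{\Phxy}{\Phi_{\mathrm{xy}}}
\newcommand{\VI}{\mathrm{VI}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A Short Proof of Probably Approximately Correct\\
Certificates for Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study games in which the agents hedge against the worst of finitely
many random scenarios. The main theorem of Fele and Margellos is an
\emph{a posteriori} bound on the probability that an equilibrium of such
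a game is destroyed by one more scenario. We prove it in two short steps,
with the same constants and without invoking any result from scenario
optimization or variational inequalities. The proof needs no convexity,
smoothness or monotonicity, and covers every rule for selecting an
equilibrium. We then derive the companion \emph{a priori} bound, without
its non-degeneracy assumption, when ties are broken by the norm of the
agents' strategies. The original tie-break rule also penalizes the
weights of the scenarios; an example shows that for that rule the
\emph{a priori} bound is false in general.
\end{abstract}

\begin{IEEEkeywords}
Nash equilibria, scenario approach, sample compression, quantiles.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{obust} game theory models selfish agents who guard
against the worst value of an uncertain parameter \cite{AB}. When the
parameter is known only through data, the scenario approach \cite{CC}
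suggests taking the worst case over the observed samples. A Nash
equilibrium (NE) of the resulting game is random, and one would like to
know how likely it is to survive a sample that has not yet been seen.

Fele and Margellos \cite{FM} answered this question with a probably
approximately correct (PAC) certificate. Their main result
\cite[Thm.~8]{FM} is evaluated \emph{a posteriori}, on the size of any
subsample that reproduces the equilibrium. Its proof passes to an
epigraphic program, invokes the generalization theorem of \cite{CGR},
and compares the variational inequalities (VI) of two augmented games.
An \emph{a priori} certificate \cite[Thm.~9]{FM} is deduced from it.

Related guarantees are available for games and VI with a unique solution
\cite{PC}, for sets of solutions \cite{FMG}, and for minimax problems
\cite{PCJ}; these too build on general results of scenario theory.
Sharper general bounds are now known \cite{CG,GC,Cal}. However, they
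require structural properties of the decision rule (preference,
consistency or ordering) which a rule for selecting equilibria need not
have.

In this paper we argue directly from the definition of a NE. Our
contributions are the following.

1) We give a short, self-contained proof of the \emph{a posteriori}
certificate at full strength (Section~\ref{sec:post}). A comparison of
two costs replaces the VI analysis, and a quantile replaces the
epigraphic variable. All structural assumptions on the game become
unnecessary. The quantile also closes a gap in the original argument
(Remark~\ref{rem:level}).

The two probabilistic ingredients are classical. The union bound over
subsamples is that of Littlestone and Warmuth \cite{LW,FW}, on which
\cite{CGR} also rests, and the comparison of a sample maximum with a
quantile goes back to Wilks \cite{Wilks}. Finer results on the order
statistics of a data-driven decision, under further assumptions, can be
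found in \cite{CaGC,XLP}.

2) We obtain the \emph{a priori} certificate without assuming
non-degeneracy, for the rule that minimizes the norm of the agents'
strategies over the solutions of the VI of \cite{FM}
(Sections~\ref{sec:sel} and~\ref{sec:prior}). Here we combine two
standard tools, Tikhonov regularization \cite[Ch.~12]{FP} and
Carath\'eodory's theorem; the latter plays the role that Helly's theorem
has in \cite{CC}.

3) The rule used in \cite{FM} minimizes instead the joint norm of
strategies and scenario weights. The two rules agree for strongly
monotone games and for potential games. We show that in general
\cite[Thm.~9]{FM} is false for the joint rule, so that statement cannot
be proved without a change (Section~\ref{sec:ex}).

We do not revisit the decentralized algorithm of \cite{FM}, its
computation of compression sets, or the wait-and-judge refinement that
it quotes. Statements of \cite{FM} are numbered as in the arXiv version.

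Section~\ref{sec:game} describes the game and states the results.
Section~\ref{sec:sel} constructs the selection rule, and
Section~\ref{sec:proofs} proves the two certificates.
Section~\ref{sec:ex} contains the counterexample, and
Section~\ref{sec:end} concludes. The proof of the main theorem,
Section~\ref{sec:post}, uses only the definitions of
Section~\ref{sec:game}.

\section{Scenario based game}\label{sec:game}

\subsection{Set-up}

There are $N$ agents. Agent $i$ chooses $x_i\in\X_i\subseteq\R^n$, and
we write $x=(x_i,x_{-i})\in\X=\X_1\times\dots\times\X_N$. Let
$\theta_1,\dots,\theta_M$ be independent samples from a probability
measure $\PP$ on a space $\Theta$, and let $[M]=\{1,\dots,M\}$. Given
$f_i\colon\R^{nN}\to\R$ and $g\colon\R^{nN}\times\Theta\to\R$, the cost
of agent $i$ is
\begin{equation}
J_i(x)=f_i(x)+G(x),\qquad G(x)=\max_{m\in[M]}g(x,\theta_m).
\end{equation}
Any other nonempty finite list of samples defines a game in the same way.

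\begin{defn}[Nash equilibrium]
A point $x\in\X$ is a NE if $J_i(x)\le J_i(u_i,x_{-i})$ for every agent
$i$ and every $u_i\in\X_i$.
\end{defn}

Let $F(x)=(\nabla_{x_i}f_i(x))_{i=1}^N$. The next assumption is in force
throughout \cite{FM}. We use it only for the \emph{a priori} results.

\begin{assum}\label{as}
(i) Each $\X_i$ is nonempty, compact and convex, and
$f_i+g(\cdot,\theta)$ is convex in $x_i$ for every $\theta$.\\
(ii) The functions $f_i$ and $g(\cdot,\theta)$ are twice differentiable
on an open convex neighbourhood of $\X$.\\
(iii) There are $\chi^f,\chi^g\in\R$ with $\chi^f+\chi^g\ge0$ such that,
for all $u$, $x$ and $\theta$,
\begin{align*}
(u-x)\tr\big(F(u)-F(x)\big)&\ge\chi^f\|u-x\|^2,\\
(u-x)\tr\big(\nabla g(u,\theta)-\nabla g(x,\theta)\big)
 &\ge\chi^g\|u-x\|^2.
\end{align*}
\end{assum}

\subsection{Problem statement}

A \emph{selection} is a map $\Phi$ that assigns to each finite list of
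samples a NE of the corresponding game, and to the empty list some fixed
element of $\X$. For $I\subseteq[M]$ put $\theta_I=(\theta_m)_{m\in I}$
and
\[
x^I=\Phi(\theta_I),\qquad x^*=\Phi(\theta_1,\dots,\theta_M).
\]
Let $J_i^+$ and $\Omega^+$ be the costs and the set of NE once a further
sample $\theta$ has been appended to $\theta_1,\dots,\theta_M$. The
quantities to be bounded are
\begin{align}
V(x^*)&=\PP\{\theta\colon x^*\notin\Omega^+\},\\
V_c(x^*)&=\PP\{\theta\colon g(x^*,\theta)>G(x^*)\},
\end{align}
the probabilities that the new sample destroys the equilibrium and that
it raises the agents' costs. As is implicit in \cite{FM}, we take $g$,
$\Phi$ and the events considered to be measurable.

\begin{defn}[Compression set \cite{FM}]
A set $I\subseteq[M]$ is a compression set if $x^I=x^*$.
\end{defn}

\begin{defn}[Non-degeneracy \cite{FM}]
We call $\theta_m$ a support sample if $[M]\setminus\{m\}$ is not a
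compression set. The game is non-degenerate for $\Phi$ if, for every
sample size, the indices of the support samples almost surely form a
compression set.
\end{defn}

\subsection{Main results}

Fix $\beta\in(0,1)$ and any $\varepsilon\colon\{0,\dots,M\}\to[0,1]$
with
\begin{equation}\label{eq:eps}
\varepsilon(M)=1,\qquad
\sum_{k=0}^{M-1}\binom Mk\big(1-\varepsilon(k)\big)^{M-k}=\beta .
\end{equation}

\subsubsection{A posteriori certificate}
The main theorem is the following.

\begin{thm}\label{thm:post}
Let $\Phi$ be any selection. With $\PP^M$-probability at least
$1-\beta$, every compression set $I$ satisfies
\begin{equation}\label{eq:post}
V(x^*)\le V_c(x^*)\le\varepsilon(|I|).
\end{equation}
\end{thm}

This contains \cite[Thm.~8]{FM} and the first part of
\cite[Cor.~10]{FM}, both of which are stated under Assumption~\ref{as}.

\subsubsection{A priori certificate}
A bound that is known before sampling requires a selection with small
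compression sets. Section~\ref{sec:sel} constructs one, denoted by
$\Phx$.

\begin{thm}\label{thm:prior}
Let Assumption~\ref{as} hold, let $\Phi=\Phx$, and let $d$ be an integer
with $nN+1\le d\le M$. Then
\begin{equation}
\PP^M\{V(x^*)\le V_c(x^*)\le\varepsilon(d)\}\ge1-\beta .
\end{equation}
\end{thm}

The choice $d=(n+1)N$ gives the bound of \cite[Thm.~9]{FM} and of the
second part of \cite[Cor.~10]{FM}. There it is asserted for
non-degenerate games and for a different selection, $\Phxy$, also
defined in Section~\ref{sec:sel}. The two selections often coincide
(Remark~\ref{rem:same}), but the difference cannot be ignored.

\begin{prop}\label{prop:ex}
For each $M\ge2$ there are a game with $N=3$, $n=1$ and a measure $\PP$
such that Assumption~\ref{as} holds, the game is non-degenerate for
$\Phxy$, and $x^*=\Phxy(\theta_1,\dots,\theta_M)$ satisfies
\[
\PP^M\{V(x^*)\ge1/3\}\to1\quad\text{as }M\to\infty .
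\]
\end{prop}

If $\beta$ is fixed and each term of the sum in \eqref{eq:eps} equals
$\beta/M$, then $\varepsilon((n+1)N)=\varepsilon(6)\to0$. For large $M$,
Proposition~\ref{prop:ex} therefore contradicts \cite[Thm.~9]{FM}.

\section{Equilibrium selection}\label{sec:sel}

Assumption~\ref{as} holds in this section, which is not needed for
Theorem~\ref{thm:post}.

\subsection{VI formulation}

As in \cite{FPS,FM}, we attach weights to the scenarios. Write
$g_m=g(\cdot,\theta_m)$. For nonempty $I\subseteq[M]$ let
$G_I=\max_{m\in I}g_m$, and let $\Delta_I$ be the set of probability
vectors in $\R^M$ that vanish outside $I$. Given $\eta\ge0$, we say that
$(x,y)\in\X\times\Delta_I$ solves $\VI(I,\eta)$ if
\begin{subequations}\label{eq:vi}
\begin{gather}
g_m(x)=G_I(x)\quad\text{whenever }y_m>0,\label{eq:via}\\
(u-x)\tr\Big(F(x)+\eta x+\sum_m y_m\nabla g_m(x)\Big)\ge0
\label{eq:vib}
\end{gather}
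\end{subequations}
for all $u\in\X$.

If $H$ is a continuous vector field on a nonempty compact convex set $K$
in Euclidean space, then some $z\in K$ satisfies $(z'-z)\tr H(z)\ge0$
for all $z'\in K$ \cite[Cor.~2.2.5]{FP}. Conditions \eqref{eq:vi} are of
this form on $K=\X\times\Delta_I$, the $y$-part of $H$ being
$-(g_m(x))_m$. So $\VI(I,\eta)$ has a solution.

Let $S_I$ be the set of $x$-parts of the solutions of $\VI(I,0)$. Every
$x\in S_I$ is a NE for the samples $\theta_I$. Indeed, by \eqref{eq:vib}
and convexity, $x_i$ minimizes $f_i+\sum_my_mg_m$ when $x_{-i}$ is held
fixed. This function is at most $f_i+G_I$, with equality at $x$ by
\eqref{eq:via}.

Among the solutions $(x,y)$ of $\VI([M],0)$, the selection $\Phxy$ of
\cite[eq.~(17)]{FM} minimizes $\|x\|^2+\|y\|^2$ and returns $x$. We
define $\Phx$ by minimizing $\|x\|^2$ alone.

\subsection{Compression of the least-norm solution}

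\begin{lem}\label{lem}
There are a point $\bar x$ and a nonempty set $C\subseteq[M]$, with
$|C|\le nN+1$, such that $\bar x$ is the unique point of least norm in
$S_I$ whenever $C\subseteq I\subseteq[M]$. In particular, $\Phx$ is well
defined and each such $I$ is a compression set for it.
\end{lem}

\begin{proof}
Let $(x,y)$ solve $\VI(I,\eta)$ and let $u\in S_I$. Integrating
Assumption~\ref{as}(iii) along a segment gives
\[
g_m(u)-g_m(x)\ge(u-x)\tr\nabla g_m(x)+\tfrac12\chi^g\|u-x\|^2 .
\]
Averaging with the weights $y_m$ and using \eqref{eq:vi}, we get
\[
G_I(u)-G_I(x)+(u-x)\tr(F(x)+\eta x)\ge\tfrac12\chi^g\|u-x\|^2 .
\]
The same holds with $x$ and $u$ exchanged and $\eta$ replaced by $0$.
Adding the two inequalities yields
\begin{equation}\label{eq:mono}
\eta\,x\tr(u-x)\ge(\chi^f+\chi^g)\|u-x\|^2\ge0 .
\end{equation}

For $j=1,2,\dots$ take a solution $(x^j,y^j)$ of $\VI([M],1/j)$. By
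Carath\'eodory's theorem, $\sum_my^j_m\nabla g_m(x^j)\in\R^{nN}$ is a
convex combination of at most $nN+1$ of the gradients that have positive
weight. We may thus assume that $y^j$ has at most $nN+1$ nonzero
entries. Pass to a subsequence along which the support of $y^j$ is a
fixed set $C$ and $(x^j,y^j)$ converges, say to $(\bar x,\bar y)$.

Let $I\supseteq C$. Then $(x^j,y^j)$ also solves $\VI(I,1/j)$. Taking
limits in \eqref{eq:vi} gives $\bar x\in S_I$. For $u\in S_I$,
\eqref{eq:mono} gives $(x^j)\tr(u-x^j)\ge0$, hence
$\bar x\tr(u-\bar x)\ge0$, and so
$\|u\|^2\ge\|\bar x\|^2+\|u-\bar x\|^2$.
\end{proof}

\begin{rem}\label{rem:same}
We have $\Phx=\Phxy$ whenever the solution set of $\VI([M],0)$ is a
Cartesian product. This is so if $S_{[M]}$ is a single point, as happens
when the NE is unique or, by \eqref{eq:mono} with $\eta=0$, when
$\chi^f+\chi^g>0$. It is also so if $F=\nabla p$ for some $p$, since the
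solutions are then the saddle points of the convex--concave function
$p(x)+\sum_my_mg_m(x)$. The electric vehicle game of \cite{FM} is of
this last type. In all these cases Theorem~\ref{thm:prior} applies to
the selection of \cite{FM} itself.
\end{rem}

\section{Proofs of the two certificates}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:post}}\label{sec:post}

A new sample can only increase the costs. If $g(x^*,\theta)\le G(x^*)$,
it leaves them unchanged at $x^*$, so for all $i$ and $u_i\in\X_i$,
\[
J_i^+(x^*)=J_i(x^*)\le J_i(u_i,x^*_{-i})\le J_i^+(u_i,x^*_{-i}).
\]
Thus $x^*\in\Omega^+$, which proves $V(x^*)\le V_c(x^*)$.

Now fix any $I\subset[M]$ of size $k<M$. Let $q_I$ be the lower
$(1-\varepsilon(k))$-quantile\footnote{For a real random variable $Z$,
this is the least $q\in[-\infty,\infty]$ with
$\PP\{Z\le q\}\ge1-\varepsilon(k)$. It exists by right continuity, and
its minimality gives $\PP\{Z<q\}\le1-\varepsilon(k)$.} of
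$g(x^I,\cdot)$, so that
\begin{align}
\PP\{\theta\colon g(x^I,\theta)<q_I\}&\le1-\varepsilon(k),
 \label{eq:below}\\
\PP\{\theta\colon g(x^I,\theta)>q_I\}&\le\varepsilon(k).
 \label{eq:above}
\end{align}
Both $x^I$ and $q_I$ depend on $\theta_I$ only. For $G(x^I)<q_I$ to
hold, each of the other $M-k$ independent samples must fall in the set
in \eqref{eq:below}. Conditioning on $\theta_I$ gives
\[
\PP^M\{G(x^I)<q_I\}\le\big(1-\varepsilon(k)\big)^{M-k}.
\]
By \eqref{eq:eps} these bounds sum to $\beta$. Hence, with probability
at least $1-\beta$, we have $G(x^I)\ge q_I$ for all $I\ne[M]$. If such
an $I$ is a compression set, then $x^I=x^*$ and \eqref{eq:above} gives
$V_c(x^*)\le\varepsilon(|I|)$. For $I=[M]$ this bound is trivial, since
$\varepsilon(M)=1$. \hfill$\blacksquare$

\begin{rem}\label{rem:level}
In \cite{FM}, the theorem of \cite{CGR} is applied to the pair
$(x^*,G(x^*))$. This calls for a subsample that reproduces the pair,
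whereas a compression set need only reproduce $x^*$. For example, take
one agent with $f_1=0$, $\X=[-1,1]$ and sampled costs $x^2$, $1+x$,
$1-x$. The first sample reproduces $x^*=0$, but no single sample
reproduces the pair $(0,1)$. The proof above never reconstructs
$G(x^*)$, and so it gives the bound exactly as stated in \cite{FM}.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:prior}}\label{sec:prior}

Enlarge the set $C$ of Lemma~\ref{lem} to a set of exactly $d$ indices.
This is a compression set, and Theorem~\ref{thm:post} applies.
\hfill$\blacksquare$

\section{Case study: Failure of the joint tie-break rule}\label{sec:ex}

This section proves Proposition~\ref{prop:ex}; neither certificate
depends on it. Penalizing $\|y\|$ spreads the weight over all scenarios.
We use this to build a game whose selected equilibrium records the whole
multisample.

\subsection{Problem set-up}

Writing $\bar\theta$ for the mean of $\theta_1,\dots,\theta_M$, let
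\[
\sigma(\theta_1,\dots,\theta_M)
=\frac{\bar\theta}{1+2\sum_m(\theta_m-\bar\theta)^2}.
\]
Split $(0,1/M)$ into $L=M^3$ equal open cells. Choose a point $a_\ell$
in the $\ell$-th cell so that the numbers $\sigma(a_T)$, where $T$
ranges over the $M$-element subsets of $[L]$, are distinct. A generic
choice will do, because these are distinct rational functions of $a$
(evaluate them at the indicator vector of $T$).

Choose disjoint open intervals $B_T\subset(0,1)$, each shorter than a
cell, with $\sigma(a_T)\in B_T$. Then choose open intervals
$A_\ell\ni a_\ell$ of a common length, each inside its cell, so short
that $\sigma$ maps $\prod_{\ell\in T}A_\ell$ into $B_T$ for every $T$.
Let $\PP$ be uniform on $\Theta=\bigcup_\ell A_\ell$.

Let $\rho_T\colon\R\to[0,1/2]$ be a $C^2$ bump, positive exactly on
$B_T$, and scaled down so that $\sqrt{1+s^2}+\rho_T(s)$ is convex. Say
that $\theta$ \emph{carries} $T$ if $\theta<\inf B_T$ and
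$\theta\notin\bigcup_{\ell\in T}A_\ell$, and put
\[
\phi_\theta(s)=\sqrt{1+s^2}
 +\sum_{T\text{ carried by }\theta}\rho_T(s).
\]
As the $B_T$ are disjoint, $\sqrt{1+s^2}$ plus any subset of the bumps
is convex, and is less than $2$ on $[-1,1]$.

The three agents choose $x=(r,s,t)\in[-1,1]^2\times[0,2]$. With
$(z)_+=\max\{z,0\}$, their costs are specified by
\begin{gather*}
f_1=-rs,\qquad f_2=rs,\qquad f_3=0,\\
g(x,\theta)=\theta r+\big(\phi_\theta(s)-t\big)_+^3 .
\end{gather*}
Here $F(x)=(-s,r,0)$ and $g(\cdot,\theta)$ is convex and $C^2$, so
Assumption~\ref{as} holds with $\chi^f=\chi^g=0$.

\subsection{Proof of Proposition~\ref{prop:ex}}

\emph{Part 1: The selected equilibrium.}
Take a nonempty list of samples, of any length, and a solution $(x,y)$
of \eqref{eq:vi} for the whole list with $\eta=0$. The $t$-component of
the vector field in \eqref{eq:vib} is
$-3\sum_my_m(\phi_{\theta_m}(s)-t)_+^2$. If it were negative we would
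have $t=2$, where it is zero. So the cubic terms with $y_m>0$ vanish at
$x$, together with their gradients.

The $r$- and $s$-components are then $\sum_my_m\theta_m-s$ and $r$. If
$r>0$, then $s=-1$, which forces $r=-1$; the case $r<0$ is excluded in
the same way. Hence $r=0$ and $s=\sum_my_m\theta_m$. Condition
\eqref{eq:via} now reads $t\ge\psi(s)$, where
$\psi=\max_m\phi_{\theta_m}$. Conversely, these three relations imply
\eqref{eq:vi}.

Thus $\Phxy$ returns $(0,s,\psi(s))$, where $s=\sum_my_m\theta_m$ and
$y$ minimizes the strictly convex function $\|y\|^2+s^2+\psi(s)^2$ over
the simplex. Since $\psi$ equals $\sqrt{1+s^2}$ plus a subset of the
bumps, it is $C^2$ and convex, with $\psi'(0)=0$. The minimizer is
therefore characterized by the existence of $\lambda\in\R$ with
\begin{equation}\label{eq:kkt}
y_m=(\lambda-\mu\theta_m)_+,\qquad \mu=s+\psi(s)\psi'(s)>0 .
\end{equation}

\emph{Part 2: Non-degeneracy.}
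Let $Y=\{m\colon y_m>0\}$. By \eqref{eq:kkt}, a sample with $m\notin Y$
has $\theta_m\ge\lambda/\mu>s$, so it contributes no bump near $s$.
Deleting any number of such samples preserves \eqref{eq:kkt}. Hence none
of them is a support sample, and $Y$ is a compression set.

It remains to show that, almost surely, every $\theta_j$ with $j\in Y$
is a support sample. Fix $j$ and all samples other than $\theta_j$. If
$\theta_j$ is not a support sample, the fixed samples determine $s$.
This leaves at most two values for $\mu$, according to whether a bump is
present at $s$. Moreover, \eqref{eq:kkt} gives
\[
s=\bar\theta_Y-\mu\sum_{m\in Y}(\theta_m-\bar\theta_Y)^2,
\]
where $\bar\theta_Y$ is the mean over $Y$. For each of the finitely many
choices of $\mu$ and $Y\ni j$, the right-hand side is a nonconstant
polynomial in $\theta_j$. Only finitely many values of $\theta_j$ are
thus possible, and $\PP$ has no atoms.

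\emph{Part 3: Violation probability.}
Draw $M$ samples. With probability at least $1-\binom M2/L\ge1-1/M$ they
lie in distinct intervals $A_\ell$, whose indices form a set $T$. In
that case put
\[
s=\sigma(\theta_1,\dots,\theta_M)\in B_T,\qquad
y_m=\tfrac1M-2s(\theta_m-\bar\theta).
\]
The $y_m$ are positive, because $2s|\theta_m-\bar\theta|<2/M^2$. They
sum to one, and $\sum_my_m\theta_m=s$. No sample carries $T$, so
\eqref{eq:kkt} holds with $\mu=2s$, and $x^*=(0,s,\sqrt{1+s^2})$.

A new sample that carries $T$ gives the third agent a positive cost at
$x^*$, which that agent can reduce to zero by moving to $t=2$. At least
$MLs-2$ cells lie to the left of $B_T$, and at most $M$ of them have
their index in $T$. Therefore
\[
V(x^*)\ge Ms-(M+2)/L .
\]
The variables $M\theta_m$ are independent, lie in $[0,1]$ and have mean
within $1/L$ of $1/2$. By Chebyshev's inequality, $M\bar\theta\to1/2$ in
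probability. As $\sum_m(\theta_m-\bar\theta)^2\le1/M$, the same is true
of $Ms$, and the claim follows. \hfill$\blacksquare$

\smallskip
In this game all $M$ samples are support samples with high probability,
whereas the proof in \cite[Sec.~IV-B]{FM} bounds their number by
$(n+1)N$. The auxiliary convex program used there shows that $x^*$
remains an equilibrium when the other samples are deleted. It does not
show that $x^*$ remains the selected one.

\section{Concluding remarks}\label{sec:end}

The \emph{a posteriori} certificate of \cite{FM} follows from two facts.
A sample that does not raise the cost at an equilibrium cannot destroy
it, and the maximum of many independent samples rarely falls below a
high quantile. Convexity and monotonicity matter only for the existence
of equilibria and for the \emph{a priori} certificate, whose validity
also depends on how ties are broken. A decentralized scheme that
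computes $\Phx$ for every game satisfying Assumption~\ref{as} would be a
useful complement to Theorem~\ref{thm:prior}.

\end{document}
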